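# How Many Split Samples Do Many Sensitive Variables Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sampling protects sensitive variables by releasing them in intervals whose boundaries change across $S$ discretization schemes. We ask how large $S$ must be when $P$ variables are released together and analysed by least squares. With the best choice of shifts, the worst-case asymptotic bias of the coefficient vector is of order $P/S$, up to a factor $\log^2S$, for all $P\le S$. Individual covariances can be recovered more accurately. We prove the lower bound $\max\{1/S,\,P/S^{3/2}\}$ for their root mean square bias, and show that its exponents are sharp both when $P$ is small relative to $S$ and when it is close to $S$. The proofs yield digital nets in base 5, in any dimension, all of whose two-dimensional projections are $(0,m,2)$-nets.

## 1 Introduction

Household and administrative records rarely contain just one confidential number. Earnings, debts, transfers and assets are collected together, and users of the data regress them on one another. Chan, Mátyás and Reguly (2024) propose to release such variables as intervals, and to recover the lost information by shifting the interval boundaries from one subsample to the next. Their theory fixes the number of variables and lets the number of schemes $S$ grow in proportion to the number of respondents $N$.

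In a survey, however, each scheme is a separate version of the questionnaire. Suppose that ten versions each move the earnings brackets by a tenth of their width. The designer must still decide which debt brackets go with which earnings brackets, and the same ten versions must serve every pair of variables. We ask how many schemes $P$ variables need, and how their shifts should be paired.

We study the simplest use of the released data: covariances and least squares computed from interval mid-points, with Sheppard's correction to the variances. The table gives the order of the worst-case asymptotic bias for $2\le P\le S$. Here $\delta>0$ is arbitrary.

| Target | Range | No design beats | Some design attains |
|---|---|---|---|
| Covariance matrix, coefficient vector | all | $P/S$ | $P\log^2S/S$ |
| Individual covariances | $S\ge P^{C_\delta}$ | $1/S$ | $P^{\delta}\log S/S$ |
| Individual covariances, root mean square | $C_\delta\le S/P\le S^{1/C_\delta}$ | $P/S^{3/2}$ | $(S/P)^{\delta}P/S^{3/2}$ |

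By the first line, a bias of $\varepsilon$ takes $P/\varepsilon$ schemes, up to logarithms. Independently drawn shifts take at least of order $P/\varepsilon^2$. Equivalently, about $\sqrt{NP}$ schemes bring the bias down to the usual sampling error $\sqrt{P/N}$. For individual covariances a gap remains at intermediate $P$, described in Section 5.5.

The question belongs to the literature on interval data and dithering. Manski and Tamer (2002) study what given intervals identify, whereas we choose the intervals. A random shift is a subtractive dither, and a continuous uniform dither makes the correction of Sheppard (1898) exact (Schuchman, 1964). Recent work on quantized covariance estimation and regression randomizes afresh for every observation (Dirksen, Maly and Rauhut, 2022; Hill and Slawski, 2026). Lin, Mirrokni and Woodruff (2026) use pairwise independent dithers, which still have continuous support. We allow only $S$ dither vectors in total.

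Our results also concern point sets with good two-dimensional projections (Joe and Kuo, 2008; Bonneel et al., 2025). For all such projections at once, the discrepancy bounds known to us either decay like $S^{-1/2}$ (Hinrichs, Pillichshammer and Schmid, 2008) or carry a fixed power of $P$ in front of a nearly $1/S$ rate (Faure, 1982; Sloan, Wang and Woźniakowski, 2004). Vector balancing gives the power $\sqrt P$, as we show in Section 4. We reduce it to $P^\delta$, and remove it altogether as $S\to\infty$. The construction uses Clifford algebras. The idea of building mutually transverse flags from them appears, over the reals, in Evans and Riestenberg (2025). Over a small finite field positivity is not available, and we use a triangular factorization instead.

Section 2 sets up the problem, and Section 3 expresses the bias through the shifts. Section 4 treats linear models, Section 5 treats individual covariances, and Section 6 concludes.

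## 2 The Design Problem

Let $Z=(Z_1,\dots,Z_P)'$ take values in $[0,1]^P$, with covariance matrix $\Sigma$. Atoms are allowed. Fix the number of intervals $M\ge3$, and let $w=1/(M-1)$ be their width.

A *design* is a random vector of shifts $U\in[0,1)^P$ that is independent of the data and takes at most $S$ values, called schemes. Variable $i$ is cut at the points $w(U_i+\ell)$, $\ell\in\mathbb Z$. The released value is the mid-point of its interval, with the two end intervals extended to full width:
$$Z_i^*=Z_i+w\,\psi(Z_i/w-U_i),\qquad \psi(x)=\tfrac12-\{x\},$$
where $\{x\}$ is the fractional part.

### 2.1 The quantities of interest

The corrected sample covariance matrix has asymptotic bias
$$B=\operatorname{Cov}(Z^*)-\frac{w^2}{12}I-\Sigma .$$
Write $\|\cdot\|$ for the operator norm, and define
$$R_{\rm op}=\inf_U\sup_{\|\Sigma\|\le1}\|B\|,\qquad R_{\max}=\inf_U\sup\max_{i\ne j}|B_{ij}|,\qquad R_{\rm rms}=\inf_U\sup\Big(\operatorname*{mean}_{i\ne j}B_{ij}^2\Big)^{1/2}.$$
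The suprema are over distributions of $Z$, with no restriction in the last two cases.

In the model $Y=\alpha+Z'\beta+e$ with $\mathbb E[e\mid Z]=0$, the corrected least squares estimator converges to $b=(\Sigma+B)^{-1}\operatorname{Cov}(Z^*,Y)$. Hence
$$(\Sigma+B)(b-\beta)=\big(\operatorname{Cov}(Z^*,Z)-\Sigma-B\big)\beta. \tag{1}$$
Thus $R_{\rm op}$ governs the regression on all variables. The other two criteria govern the regressions of one sensitive variable on another.

*Remark 1*: If the outcome is also sensitive, it counts as one of the $P$ variables. The coefficients are then computed from $\Sigma+B$ alone.

*Remark 2*: Throughout, $2\le P\le S$. The positive constants $c,C$ may change from line to line. They depend only on $M$ and on any subscript shown.

## 3 Split Sampling with Many Variables

An example shows that the pairing of shifts matters. Suppose that scheme $s$ shifts every variable by $(s-1)/S$, which is how we read the multivariate method of Chan, Mátyás and Reguly (2024). No scheme then cuts both sides of the rectangle $(0,w/2)\times(w/2,w)$. Add to the uniform density a small product of two mean-zero functions, one supported on each side. Every observable probability stays the same, but the covariance can change. So a common shift does not identify $\Sigma$, whatever the value of $S$.

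In general, the bias measures how far the shifts are from being pairwise independent and uniform. We prove this in both directions.

### 3.1 A necessary condition

In this subsection, read a shift of $0$ as $1$.

**Lemma 1.** *Take intervals $I_i\subset(0,1]$, closed on the right, of lengths $p_i$. Let $\Delta$ have zero diagonal and entries*
$$\Delta_{ij}=\Pr(U_i\in I_i,\,U_j\in I_j)-p_ip_j .$$
*For every seminorm $|\cdot|$ on matrices, some distribution of $Z$ has $|B|\ge w^2|\Delta|/8$.*

*Proof.* Let $\xi_i$ be uniform on $\{0,\dots,M-2\}$ and let $\epsilon$ be a fair sign, all independent. For $\sigma\in\{\pm1\}^P$, let $Z_i/w-\xi_i$ be the right endpoint of $I_i$ if $\epsilon\sigma_i=1$, and the left endpoint otherwise. With $D_\sigma=\operatorname{diag}(\sigma)$,
$$\Sigma=vI+\tfrac{w^2}4D_\sigma pp'D_\sigma,\qquad v=\tfrac{1-w^2}{12}\ge\tfrac1{16}. \tag{2}$$
Put $\tau_i=\mathbf 1\{U_i\in I_i\}$. Then $Z_i^*=A_i+\frac w2\epsilon\sigma_i\tau_i$, where $A_i$ depends only on $(U_i,\xi_i)$. The bias is therefore
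$$B_\sigma=B_0+\tfrac{w^2}4D_\sigma\big(\mathbb E\tau\tau'-pp'\big)D_\sigma ,$$
with $B_0$ free of $\sigma$. Subtracting the average of all the $B_\sigma$ from $B_{(1,\dots,1)}$ leaves $w^2\Delta/4$. The triangle inequality gives the claim. ∎

### 3.2 A sufficient condition

Call a design *balanced* if it has $S$ equally likely schemes and each $U_i$ runs through $0,1/S,\dots,(S-1)/S$. For $x\in\{0,1/S,\dots,1\}$, put $f_{i,x}=\mathbf 1\{U_i<x\}-x$. For a vector $t$ of such points, let $D(t)$ have zero diagonal and entries $\mathbb E f_{i,t_i}f_{j,t_j}$. Write $d_{ij}=\max_t|D(t)_{ij}|$.

**Lemma 2.** *A balanced design has $|B_{ii}|\le1/S$, and $|B_{ij}|\le d_{ij}+1/S$ for $i\ne j$. If $\|\Sigma\|\le1$ and $P\le S^2$, then*
$$\|B\|\le\max_t\|D(t)\|+\sqrt P/S,\qquad \|\operatorname{Cov}(Z^*,Z)-\Sigma\|\le\sqrt P/S .$$

*Proof.* Condition on $Z$, and put $x_i=\{Z_i/w\}$. The error
$$\psi(x_i-U_i)=\mathbf 1\{U_i\le x_i\}+U_i-x_i-\tfrac12$$
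is uniform on $S$ points spaced $1/S$ apart in $(-\frac12,\frac12]$. Its mean $m_i$ satisfies $|m_i|\le1/(2S)$, and its variance is $(1-S^{-2})/12$. After centring it equals
$$f_{i,t_i}-\frac1S\sum_{k=1}^Sf_{i,k/S},\qquad t_i=\frac{\lfloor Sx_i\rfloor+1}S .$$
This is twice an average of functions $\pm f_{i,x}$. So the off-diagonal part of the conditional covariance matrix of the errors is an average of matrices $4D_\sigma D(t)D_\sigma$. In $B$ it is multiplied by $w^2\le1/4$.

By the law of total covariance, the rest of $B$ is $\operatorname{Cov}(Z+wm)-\Sigma-w^2I/(12S^2)$. Also $\operatorname{Cov}(Z^*,Z)-\Sigma=w\operatorname{Cov}(m,Z)$. The Cauchy–Schwarz inequality and $|m_i|\le1/(2S)$ give the stated bounds. ∎

## 4 Linear Models with Many Discretized Variables

**Proposition 1.** *For all $2\le P\le S$,*
$$c\,\frac PS\le R_{\rm op}\le C\,\frac{P\log^2S}S,\qquad R_{\max}\le C\,\frac{\sqrt P\log^2S}S .$$
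*One design attains both upper bounds. If $\lambda I\preceq\Sigma\preceq I$ and $P\log^2S/S\le c\lambda$, this design gives*
$$|b-\beta|\le \frac C\lambda\,\frac{P\log^2S}{S}\,|\beta| .$$
*Conversely, for every design there is a model with $I/16\preceq\Sigma\preceq I$ and $|\beta|=1$ in which $\Sigma+B$ is singular or $|b-\beta|\ge cP/S$.*

We use the following theorem of Bansal, Dadush, Garg and Lovett (2019). For any vectors $y_1,\dots,y_k$ of length at most one, there are random signs $\epsilon_l$ such that
$$\mathbb E\exp\Big\langle\theta,\sum_l\epsilon_ly_l\Big\rangle\le\exp(C|\theta|^2)\quad\text{for all }\theta. \tag{3}$$
Repeated halving by such signs is a standard device of discrepancy theory. We apply it to one variable at a time.

*Proof.*

**Step 1: Lower bounds.** Some scheme $u$ has probability at least $1/S$. In Lemma 1 take intervals of length $\eta$ with $u_i\in I_i$. Then
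$$\Delta_{ij}\ge1/S-\eta^2\qquad(i\ne j), \tag{4}$$
so $\|\Delta\|\ge(P-1)(1/S-\eta^2)$. For small $\eta$, (2) gives $I/16\preceq\Sigma\preceq I$. This proves the lower bound on $R_{\rm op}$.

For these distributions, $\operatorname{Cov}(Z^*,Z)-\Sigma\to0$ as $\eta\to0$. Choose a unit vector $\beta$ with $|B\beta|=\|B\|$. Then (1) gives $|b-\beta|\ge(\|B\|-o(1))/(1+\|B\|)\ge cP/S$.

**Step 2: The design.** Discarding fewer than half of the schemes, assume $S=2^n$. For a dyadic interval $I\subset[0,1)$ of length at least $2/S$, let $h_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. In any balanced design,
$$f_{i,x}=\sum_Ia_I(x)h_I(U_i).$$
The coefficients do not depend on the design, $|a_I(x)|\le1$, and at most $n$ of them are nonzero.

Suppose that the shifts $u_{sj}$ of the variables $j<i$ have been chosen. Give scheme $s$ the vector $v_s=(h_J(u_{sj}))_{j<i,\,J}$, so that $|v_s|^2\le Pn$. To choose the shifts of variable $i$, first assign all schemes to $[0,1)$. Given the schemes assigned to $I$, pair them arbitrarily and apply (3) to the differences of their vectors. Each sign decides which member of its pair goes to the left half of $I$ and which to the right. Continue until every interval holds one scheme, whose shift is the left endpoint of that interval.

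The design is balanced. Conditionally on all earlier splits, $y_{i,I}=\sum_sh_I(u_{si})v_s$ satisfies
$$\mathbb E\exp\langle\theta,y_{i,I}\rangle\le\exp(CPn|\theta|^2). \tag{5}$$

**Step 3: Upper bounds.** Fix $t$ and a unit vector $\gamma$. The vectors $\theta_i=(\gamma_ja_J(t_j))_{j<i,\,J}$ are nonrandom, and $|\theta_i|^2\le n$. We have
$$S\,\gamma'D(t)\gamma=2\sum_i\sum_I\gamma_i\,a_I(t_i)\langle\theta_i,y_{i,I}\rangle .$$
Applying (5) to the splits in reverse order bounds the moment generating function of this sum at $z$ by $\exp(Cz^2Pn^3)$. Hence
$$\Pr\big(S|\gamma'D(t)\gamma|>x\big)\le2\exp\big(-cx^2/(Pn^3)\big).$$
Take a union bound over the $(S+1)^P$ values of $t$ and over a $\frac14$-net of the unit sphere with at most $9^P$ points. With probability at least $3/4$, we get $\max_t\|D(t)\|\le CPn^2/S$.

A single entry of $D(t)$ obeys the same tail bound, and only $P^2(S+1)^2$ entries need to be considered. So, with probability at least $3/4$, all $d_{ij}\le C\sqrt Pn^2/S$. Fix a design with both properties. Lemma 2 and (1) complete the proof. ∎

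## 5 Individual Covariances

The factor $\sqrt P$ in Proposition 1 is what balancing against $P$ other variables ordinarily costs. We now show that it is not the true cost.

### 5.1 A lower bound

**Proposition 2.** *For all $2\le P\le S$,*
$$R_{\max}\ge R_{\rm rms}\ge c\max\Big\{\frac1S,\ \frac P{S^{3/2}}\Big\}.$$

The proof counts coincidences, as in the bound of Welch (1974) and in the theory of supersaturated designs (Xu, 2003).

*Proof.* The bound $c/S$ follows from (4) and Lemma 1. It suffices when $P<3\sqrt S$.

Otherwise put $\ell=\lceil8S/P\rceil$, so that $8\le\ell\le9S/P\le P$. Divide $(0,1]$ into $\ell$ intervals of length $a=1/\ell$. Let $U'$ be an independent copy of $U$, and let $\gamma$ be the fraction of variables for which $U_i$ and $U_i'$ fall in the same interval. Then $\mathbb E\gamma\ge a$ and $\Pr(\gamma=1)\ge1/S$.

The fraction of pairs $i\ne j$ that agree in both variables is $\phi(\gamma)=\gamma(P\gamma-1)/(P-1)$. This quadratic satisfies
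$$\phi(\gamma)\ge\phi(a)+\phi'(a)(\gamma-a)+(\gamma-a)^2,\qquad \phi'(a)>0,\qquad \phi(a)\ge a^2-\frac{2a}P .$$
Consequently
$$\mathbb E\phi(\gamma)-a^2\ge\frac{(7/8)^2}S-\frac1{4S}\ge\frac1{2S}.$$

For a given pair $i\ne j$, the sum of $\Delta_{ij}^2$ over the $\ell^2$ choices of $I_i,I_j$ equals the probability of agreement in both variables, minus $a^2$. Choose each $I_i$ independently and uniformly. The expected mean of the $\Delta_{ij}^2$ is then $a^2(\mathbb E\phi(\gamma)-a^2)\ge a^2/(2S)$. Since $a\ge P/(9S)$, Lemma 1 gives the claim. ∎

### 5.2 Designs built from digits

Consider a balanced design whose shifts are written with $m$ digits, in bases $q_1,\dots,q_m$. Put $b_r=q_1\cdots q_r$, so that $b_0=1$ and $b_m=S$. The next lemma is the usual discrepancy estimate for nets (Niederreiter, 1992).

**Lemma 3.** *Let $t\le m$. Suppose that, for every $r\le t$, the first $r$ digits of $U_i$ are independent of the first $t-r$ digits of $U_j$. Then*
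$$d_{ij}\le\frac1{b_t}+\sum_{r=1}^t\frac1{b_{r-1}b_{t-r}} .$$

*Proof.* Let $f=f_{i,x}$ and $g=f_{j,y}$. Let $f_r$ and $g_r$ be their conditional means given their own first $r$ digits. The functions $f-f_r$ and $f_{r+1}-f_r$ are bounded by one and vanish except at one value of the first $r$ digits. The same holds for $g$. Thus $|\mathbb E(f-f_t)g|\le1/b_t$. By independence,
$$|\mathbb E(f_r-f_{r-1})g|=|\mathbb E(f_r-f_{r-1})(g-g_{t-r})|\le\frac1{b_{r-1}b_{t-r}} .$$
Sum over $r$, using $f_0=0$. ∎

A *flag* in an $m$-dimensional space $G$ over $\mathbb F_q$ is a chain of subspaces $V_1\subset\dots\subset V_m$ with $\dim V_r=r$. Give each variable $i$ a flag, and a basis whose first $r$ vectors span $V_{i,r}$. Let the schemes be the $q^m$ linear functionals on $G$. Let the digits of $U_i$ be the values of the functional on the basis of variable $i$.

This design is balanced. If $V_{i,r}\cap V_{j,r'}=0$, the first $r$ digits of $U_i$ are independent of the first $r'$ digits of $U_j$. Two flags are *opposite* if this intersection is zero whenever $r+r'=m$. In that case the pairs $(U_i,U_j)$ form a $(0,m,2)$-net.

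### 5.3 Few variables

A $(0,m,P)$-net in base $q$ with $m\ge2$ requires $P\le q+1$ (Niederreiter, 1992). If only the two-dimensional projections have to be nets, this restriction disappears.

**Proposition 3.** *Let $q$ be prime.*

*(a) If $q\ge5$, then for every $P$ there are $P$ pairwise opposite flags in dimension $4^{P+1}$ over $\mathbb F_q$.*

*(b) If $\nu\ge1$ and $H\ge2$ are integers and $q>\nu^2H^4$, there are $H^\nu$ pairwise opposite flags in dimension $4^{\nu+1}$ over $\mathbb F_q$.*

*Proof.*

**Step 1: An index set.** Put $n=2\nu$. Let $\omega_l=1$ for $l\le\nu$ and $\omega_l=A$ for $l>\nu$, and define on $\mathbb F_q^n$
$$Q(z)=\sum_l\omega_lz_l^2,\qquad Q_j(z)=Q(z)-2\sum_{l\le j}\omega_lz_l^2\quad(0\le j\le n).$$
We need a set $X$ such that $Q_j(x-y)\ne0$ for all $j$ and all distinct $x,y\in X$. We use points of the form $(t,t)$.

For (a), take $\nu=P$ and $A=2$, and let $t$ run through the standard basis. The values $Q_j(x-y)$ lie in $\{\pm2,4,\pm6\}$.

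For (b), take $A=\nu H^2$ and $t\in\{0,\dots,H-1\}^\nu$. Let $k$ be the squared distance between two such $t$, so that $0<k<A$. As an integer, $Q_j(x-y)$ is at least $Ak-k>0$ if $j\le\nu$. It is congruent to $-k$ modulo $A$ if $j\ge\nu$. In both cases it is nonzero and smaller than $A^2<q$ in absolute value.

**Step 2: Conjugation in the Clifford algebra.** Let $W$ be the Clifford algebra of $Q$. It has dimension $d=2^n$, and $z^2=Q(z)$ for $z\in\mathbb F_q^n$. Order its standard basis $e_I$, $I\subset\{1,\dots,n\}$, by the value of $\sum_{l\in I}2^l$. Let $W_r$ be the span of the first $r$ basis vectors, and $W^r$ the span of the last $r$.

Fix $z=x-y$ with $x\ne y$ in $X$. We claim that
$$u\in W_r\ \text{ and }\ zuz\in W^{d-r}\quad\Longrightarrow\quad u=0. \tag{6}$$

The map $u\mapsto zuz/Q(z)=zuz^{-1}$ is the automorphism of $W$ that extends $-\rho$, where
$$\rho=I-\frac{2\,zz'\operatorname{diag}(\omega)}{Q(z)}$$
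is the reflection along $z$. Since $q$ is odd, $W$ is canonically isomorphic to the exterior algebra as a representation of the orthogonal group. So the matrix of this map in the basis $e_I$ is the direct sum of the exterior powers of $-\rho$.

The leading principal minors of $\rho$ are $Q_j(z)/Q(z)\ne0$. Hence $-\rho$ is an invertible lower triangular matrix times an invertible upper triangular one. In our ordering of the $e_I$, exterior powers preserve both kinds of triangularity. Therefore all leading principal minors of $u\mapsto zuz$ are nonzero, which is (6).

**Step 3: The flags.** On $G=W^4$ define, for $x\in\mathbb F_q^n$,
$$g_x(u_0,u_1,u_2,u_3)=(u_0,\ u_1+xu_0,\ u_2+u_0x,\ u_3+u_1x+xu_2+xu_0x).$$
Left and right multiplications commute, so $g_xg_y=g_{x+y}$. For $0\le r\le d$, put
$$V_r=(W_r,0,0,0),\qquad V_{d+r}=(W,W_r,0,0),$$
$$V_{2d+r}=(W,W,W^r,0),\qquad V_{3d+r}=(W,W,W,W^r).$$
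Assign to $x\in X$ the flag $g_xV$. By symmetry in $x$ and $y$, it suffices to show that $g_zV_k\cap V_{4d-k}=0$ for $k\le2d$.

If $k=r\le d$, an element of the intersection has $u_0\in W_r$ and $zu_0z\in W^{d-r}$. It vanishes by (6).

If $k=d+r$, an element of the intersection has
$$u_1\in W_r,\qquad (u_1+zu_0)z=0,\qquad u_0z\in W^{d-r}.$$
The middle condition gives $u_0=-z^{-1}u_1$, so $u_0z=-zu_1z/Q(z)$. By (6), $u_1=0$, and then $u_0=0$. Finally, $\dim G=4d=4^{\nu+1}$. ∎

**Proposition 4.** *For every $\delta>0$ there is $C_\delta$ such that*
$$R_{\max}\le C_\delta\,\frac{P^\delta\log S}S\qquad\text{whenever }S\ge P^{C_\delta}.$$
*Moreover, for every $P$ and all sufficiently large $S$, we have $R_{\max}\le C\log S/S$ with $C$ independent of $P$.*

*Proof.* Take $J$ independent designs from Proposition 3, all with the same dimension $m$ and possibly different primes. Combine them into one design with $S'$ schemes, where $S'$ is the product of their sizes. For each variable, list the first $m/2$ digits from factors $1,\dots,J$, and then the last $m/2$ digits from factors $J,\dots,1$.

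The sequence of factor labels is a palindrome. So the first $r$ digits of one variable and the first $mJ-r$ digits of another take initial segments of complementary lengths from each factor. They are independent, and $b_rb_{mJ-r}=S'$. If no prime used exceeds $\bar q$, Lemma 3 gives
$$d_{ij}\le(1+\bar q\log_2S')/S'. \tag{7}$$

For the first claim, take $\nu=\lceil8/\delta\rceil$, $H=\lceil P^{1/\nu}\rceil$, $m=4^{\nu+1}$ and a prime $q\in(\nu^2H^4,2\nu^2H^4]$. If $C_\delta$ is large enough, then $S\ge(2q)^m$. Write $S^{1/m}=q^{J-1}y$ with $2q\le y<2q^2$. Use $q$ for $J-1$ factors, and a prime in $(y/2,y]$ for the last one. Then $2^{-m}S\le S'\le S$ and $\bar q\le2q^2\le C_\delta P^\delta$.

For the second claim, use part (a) with the primes 5 and 7. Since $\log5/\log7$ is irrational, the ratio of consecutive numbers of the form $(5^a7^b)^m$ tends to one. So we can arrange $S/2\le S'\le S$ for all large $S$.

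In both cases, (7) and Lemma 2 complete the proof. ∎

By Schmidt (1972), any $S$ points in the unit square have discrepancy at least $c\log S/S$. By Lemma 1, equally likely schemes therefore cannot beat this order even when $P=2$. Up to a constant, any fixed number of variables eventually costs no more than two.

### 5.4 Many variables

Let $K=S/P$ be the number of schemes per variable. Relative to the Monte Carlo rate $S^{-1/2}$, Proposition 1 gains a factor of about $\sqrt K$. Proposition 2 allows a gain of at most $K$. The latter exponent is the right one.

**Proposition 5.** *For every $\delta>0$ there is $C_\delta$ such that*
$$R_{\rm rms}\le C_\delta\,K^\delta\,\frac P{S^{3/2}}\qquad\text{whenever }C_\delta\le K\le S^{1/C_\delta}.$$

*Proof.* We pack disjoint subspaces into $G$, using the classical spread given by a field extension. We then extend them to flags that quadratic forms keep apart.

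**Step 1: A quadratic form.** Fix $k\ge2$ and a power $q$ of two. Let $E\subset F\subset L$ be the fields of orders $q$, $h=q^k$ and $h^2$. Write $\operatorname{Tr}$ for the trace from $F$ to $E$, and $\bar z=z^h$. The group $\Gamma=\{\zeta\in L:\zeta\bar\zeta=1\}$ has order $h+1$, and $L^*=F^*\times\Gamma$.

Choose $\theta\in L$ with $\theta+\bar\theta=1$, and put $\kappa=\theta\bar\theta$ and $Q(z)=\operatorname{Tr}(z\bar z)$. For $a\in F$, $\mu\in E$ and $\zeta\in\Gamma$,
$$Q\big((a+\mu\theta)\zeta\big)=(\operatorname{Tr}a)^2+\mu\operatorname{Tr}a+\mu^2\operatorname{Tr}\kappa .$$
The polynomial $X^2+X+\kappa$ is irreducible over $F$, so $\kappa$ has absolute trace one. Hence $X^2+X+\operatorname{Tr}\kappa$ is irreducible over $E$, and
$$Q\big((a+\mu\theta)\zeta\big)=0\iff\operatorname{Tr}a=0\ \text{ and }\ \mu=0. \tag{8}$$

**Step 2: The flags.** Let $G_0$ be an extension field of $E$ of degree at least $k$, and let $\iota:F\to G_0$ be an $E$-linear injection. Put $G=L^{k-1}\oplus G_0$.

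A *label* consists of $g_1=1$, elements $g_2,\dots,g_{k-1}\in F^*$, elements $\zeta_1,\dots,\zeta_{k-1}\in\Gamma$, and $y\in G_0$. There are $(h^2-1)^{k-2}(h+1)|G_0|\ge|G|/h$ labels.

For each variable, take a label and independent uniformly random $E$-linear maps $\alpha_j:E^{k-1}\to F$ and $\rho:E^{k-1}\to G_0$. For $\lambda\in F$ and $\mu\in E^{k-1}$, put
$$\chi(\lambda,\mu)=\Big(\big((\lambda g_j+\alpha_j(\mu)+\mu_j\theta)\zeta_j\big)_{j=1}^{k-1},\ \ \iota(\lambda)y+\rho(\mu)\Big).$$
This map is $E$-linear and injective. Define the flag as follows.

- For $0\le a<k$, let $V_{k+a}=\{\chi(\lambda,\mu):\mu_j=0\text{ for }j>a\}$.
- For $1\le a<k$, let $V_{k-a}$ be a hyperplane of $V_{k-a+1}$ on which $\operatorname{Tr}(\lambda g_a)=0$.
- Extend $V_{2k-1}$ by successively adding uniformly random vectors outside the current span.

We choose the first $2k-1$ basis vectors so that their coordinates $(\lambda,\mu)$ depend only on the $g_j$.

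**Step 3: Small subspaces do not meet.** For different labels,
$$V_r\cap V'_{r'}=0\qquad\text{if }r+r'\le2k. \tag{9}$$
First, a nonzero vector of $V_k$ determines its label. Its first block $\lambda\zeta_1$ gives $\lambda$, and the other blocks then give the rest. Thus $V_k\cap V_k'=0$.

Next, take a vector in $V_{k-a}\cap V'_{k+a}$. Since it lies in $V_{k-a}$, (8) shows that $Q$ vanishes on its first $a$ blocks. Viewing it in $V'_{k+a}$, (8) now gives $\mu'_1=\dots=\mu'_a=0$. So it lies in $V_k'$, and it is zero. This proves (9).

**Step 4: Large subspaces meet rarely.** Draw two labels independently and uniformly. We claim that
$$\Pr\big(\text{the labels differ and }V_r\cap V'_{r'}\ne0\big)\le4^kq^{r+r'}/|G|. \tag{10}$$
Condition on the $g_j$ and $g_j'$. Fix nonzero coordinate vectors in $E^r$ and $E^{r'}$, and let $\chi,\chi'$ be the corresponding vectors of $G$. It suffices to bound by $4^k/|G|$ the probability that the labels differ and $\chi=\chi'$.

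If either vector uses a basis vector beyond the first $2k-1$, it is conditionally uniform on at least half of $G$. The probability is then at most $2/|G|$. If $\mu=\mu'=0$, the event is excluded by (9).

Otherwise, say $\mu\ne0$. The blocks of $\chi$ are independent, and its $G_0$-block is uniform. Its $j$th block is $(a+\mu_j\theta)\zeta_j$, with $a$ and $\zeta_j$ independent and uniform. This block equals zero with probability at most $1/h$. It equals a given $z\ne0$ with probability at most $2/h^2$, because $z\bar z$ leaves at most two values of $a$, and each determines $\zeta_j$. Hence
$$\Pr(\chi=\chi'\mid\chi')\le2^{k-1}h^{\nu}/|G|,$$
where $\nu$ is the number of zero $L$-blocks of $\chi'$. If $\mu'=0$, then $\nu=0$. If $\mu'\ne0$, the blocks vanish independently with probability at most $1/h$, so $\mathbb Eh^\nu\le2^{k-1}$. This proves (10).

**Step 5: The bias.** Assume $P\le|G|/h$, and draw $P$ labels without replacement. For a pair of variables, let $\tau$ be the least value of $r+r'$ with $V_{i,r}\cap V_{j,r'}\ne0$. Lemma 3 with $t=\tau-1$ gives $d_{ij}\le\tau q^{2-\tau}$.

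By (9), $\tau>2k$. Two independent labels differ with probability at least $1/2$, so (10) gives $\Pr(\tau=t)\le2\cdot4^k\,tq^t/|G|$. Therefore
$$\mathbb E\,d_{ij}^2\le\frac{2\cdot4^k}{|G|}\sum_{t>2k}t^3q^{4-t}\le C_k\frac{q^{3-2k}}{|G|}.$$
Some realization satisfies this bound for the mean over pairs. Since $|G|\ge q^{2k}$, Lemma 2 shows that its root mean square bias is at most $C_kq^{3/2-k}|G|^{-1/2}$.

Finally, suppose $2^{k+1}\le K\le S^{1/(2k)}$. Let $q$ be the largest power of two with $q^{k+1}\le K$, and let $|G|$ be the largest power of $q$ not exceeding $S$. Then $|G|\ge q^{2k^2}$, so a suitable $G_0$ exists. Also $|G|/h>S/q^{k+1}\ge P$. We obtain
$$R_{\rm rms}\le C_k\frac{q^{2-k}}{\sqrt S}\le C_k\frac{K^{3/(k+1)}}{K\sqrt S}.$$
Take $k\ge3/\delta$. ∎

### 5.5 Some further remarks

**Intermediate numbers of variables.** For $P=S^\alpha$ with $0<\alpha<1$ fixed, we have not determined the exact exponent of $R_{\rm rms}$. Propositions 4 and 5 show that the loss against Proposition 2 is $\min\{P,K\}^{o(1)}$, up to a logarithm, as $\alpha\to0$ or $\alpha\to1$.

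The general bound of Proposition 1 is not sharp at $\alpha=1/2$ either. Steps 1–3 above remain valid with $k=2$ and $G_0=0$. They give $q^2+1$ pairwise opposite flags in $\mathbb F_q^4$, the classical configuration formed by an elliptic quadric and a spread of its tangent lines.

In the resulting design, permute the values of each digit of each variable independently at random. The $r$th term in the proof of Lemma 3 is $1/S$ times a sum over $q$ schemes, in which the $r$th digit of $U_i$ takes each value once. On these schemes, $f_r-f_{r-1}$ is a convex combination of two centred indicators of initial segments of that digit. Condition on the permutations of variable $j$, and apply the inequality of Hoeffding (1963) for sampling without replacement. A union bound over the polynomially many pairs, unpermuted prefixes, segments and thresholds bounds every such sum by $C\sqrt{q\log q}$. Thus
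$$R_{\max}\le CS^{-7/8}\sqrt{\log S}\qquad\text{for }S=q^4,\ P=q^2+1,\ q\text{ a power of two}.$$
The exponent $7/8$ lies between the $3/4$ of Proposition 1 and the $1$ of Proposition 2.

**Scope.** The lower bounds concern estimators computed from pooled mid-points. They do not cover an analyst who reweights the schemes separately for each pair of variables. The constants in Propositions 4 and 5 are large, so these results identify exponents and are not recommendations for small surveys.

## 6 Conclusion

With several sensitive variables, the pairing of their shifts is part of the design of a split sample. A common shift leaves covariances unidentified. With well-paired shifts, the worst-case bias of mid-point least squares is, up to logarithms, the reciprocal of the number of schemes per variable, and no design does better.

Individual covariances are cheaper. For a fixed number of variables, their bias is eventually of order $\log S/S$, with a constant that does not depend on that number. When the number of variables is close to the number of schemes, their root mean square bias is $P/S^{3/2}$, up to an arbitrarily small power of $S/P$. Whether Proposition 2 gives the right exponent between these two regimes remains open.

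## References

Bansal, N., Dadush, D., Garg, S., Lovett, S. (2019). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing* 15.

Bonneel, N., Coeurjolly, D., Iehl, J.-C., Ostromoukhov, V. (2025). Sobol' sequences with guaranteed-quality 2D projections. *ACM Transactions on Graphics* 44.

Chan, F., Mátyás, L., Reguly, Á. (2024). Modelling with sensitive variables. arXiv:2403.15220.

Dirksen, S., Maly, J., Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Annals of Statistics* 50.

Evans, P., Riestenberg, J. M. (2025). Transverse spheres in flag manifolds. Preprint.

Faure, H. (1982). Discrépance de suites associées à un système de numération (en dimension s). *Acta Arithmetica* 41.

Hill, D., Slawski, M. (2026). Linear regression from 1-bit quantized data. arXiv:2603.28989.

Hinrichs, A., Pillichshammer, F., Schmid, W. Ch. (2008). Tractability properties of the weighted star discrepancy. *Journal of Complexity* 24.

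Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Joe, S., Kuo, F. Y. (2008). Constructing Sobol sequences with better two-dimensional projections. *SIAM Journal on Scientific Computing* 30.

Lin, H., Mirrokni, V., Woodruff, D. P. (2026). Pairwise-independent dithering for single-stage Hadamard quantization. arXiv:2608.02564.

Manski, C. F., Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Schmidt, W. M. (1972). Irregularities of distribution VII. *Acta Arithmetica* 21.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology* 12.

Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. *Proceedings of the London Mathematical Society* 29.

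Sloan, I. H., Wang, X., Woźniakowski, H. (2004). Finite-order weights imply tractability of multivariate integration. *Journal of Complexity* 20.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20.

Xu, H. (2003). Minimum moment aberration for nonregular designs and supersaturated designs. *Statistica Sinica* 13.
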